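\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cl}{C_{\mathrm{lin}}}
\newcommand{\bw}{\overline{w}}

\title{Unicast Index Coding with $\Delta$ Interferers per Destination --\\ Linear Codes Can Lose a Factor $\Delta/\log^3\Delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The insufficiency of linear codes for multiple unicast index coding is quantified in terms of the number $\Delta$ of interfering messages per destination. The worst-case ratio of the symmetric capacity to the best symmetric linear rate is shown to lie between $\Omega(\Delta/\log^3\Delta)$ and $(\Delta+1)/2$. More generally, for every rational $R\in(0,1/2)$ and every $\Delta\ge2$, an instance is constructed whose capacity is at least $R$ per message, while no linear scheme exceeds $20(\ln\Delta/\Delta)^{\alpha}$ per message, where $\alpha=(\sqrt{1-R}-\sqrt R)/(\sqrt{1-R}+\sqrt R)$. In particular, a constant capacity is compatible with a linear rate of at most $\Delta^{-1+\epsilon}$, although rate $1/(\Delta+1)$ is always linearly achievable. The outer bound holds for all fields and block lengths, and for time sharing between finite fields. The instances have very many users, and a message may interfere at many destinations.
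\end{abstract}

\section{Introduction}

A destination in an index coding problem \cite{BK} sees three kinds of messages: the one it desires, those it already knows (its antidotes), and the rest, which interfere. Maleki, Cadambe and Jafar \cite{MCJ} studied the problem through the alignment of this interference. Their first theorem is that linear codes do not achieve the capacity region of multiple unicast index coding. That theorem does not say how much is lost. In this paper we determine the worst-case loss, up to logarithmic factors, as a function of the amount of interference at a destination.

\subsection{Networks with Local Interference}

In the locally connected networks that motivate \cite{MCJ}, the number of users is unlimited, but each destination hears only a few undesired messages, say at most $\Delta$. Two benchmarks are then immediate. Precoding vectors in general position achieve rate $1/(\Delta+1)$ per message, with no alignment at all. On the other hand, a single interferer anywhere in the network limits the symmetric rate to $1/2$. Whatever alignment can contribute lies between these two values.

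\subsection{Linear and Non-linear Alignment}

We show that non-linear codes can collect almost all of this contribution in networks where linear codes collect almost none of it. There are instances with capacity $\Omega(1/\log^2\Delta)$ on which every linear scheme has rate $O(\log\Delta/\Delta)$. For each $\epsilon>0$ and all large $\Delta$, there are also instances with capacity bounded below by a constant depending only on $\epsilon$, on which every linear scheme has rate at most $\Delta^{-1+\epsilon}$. Both statements are points on a single tradeoff, which extends to capacities arbitrarily close to $1/2$.

The results concern the dependence on $\Delta$. The number of users in our instances is far more than polynomial in $\Delta$, and we make no new claim about the gap as a function of the number of users.

\section{Index Coding -- Problem Formulation}

We consider finitely many independent messages $W_v$, $v\in\mathcal V$. Destination $v$ desires $W_v$ only, so the setting is multiple unicast. It has a set of \emph{interferers} $\mathcal I_v\subseteq\mathcal V\setminus\{v\}$, and it knows every message outside $\mathcal I_v\cup\{v\}$. The \emph{degree} of the instance is $\max_v|\mathcal I_v|$.

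A code maps the messages to one broadcast symbol from a finite alphabet $\mathcal S$, from which each destination must recover its message with the help of its antidotes. A message with $M$ values has rate $\log M/\log|\mathcal S|$. The symmetric capacity $C$ is the supremum, over all codes, of the smallest message rate. All codes constructed below have zero error.

\begin{definition}[Linear Scheme]
A linear scheme over a field $\F$, with block length $n$, consists of matrices $\mathbf V_v\in\F^{n\times t_v}$ and $\mathbf U_v\in\F^{t_v\times n}$, where $t_v\geq0$, such that
\begin{equation}\label{eq:linear}
\mathbf U_v\mathbf V_u=0\quad\text{for all }u\in\mathcal I_v,\qquad \mathbf U_v\mathbf V_v\text{ is invertible}.
\end{equation}
Message $v$ has rate $t_v/n$. The field may be finite or infinite.
\end{definition}

\begin{definition}[Linear Capacity]
Time sharing between finitely many linear schemes over finite fields $\F_{q_e}$, with parameters $n_e$ and $t_{v,e}$, gives message $v$ the rate $\sum_et_{v,e}\log q_e/\sum_en_e\log q_e$. The linear capacity $\Cl$ is the supremum of the smallest message rate over all linear schemes and all such combinations.
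\end{definition}

\noindent{\it Notation:} Vector spaces are finite dimensional. A line is a one-dimensional subspace. We write $\dim(U|S)=\dim(U+S)-\dim S$ and $x_+=\max(x,0)$. Random choices are uniform unless stated otherwise.

\section{Linear Index Coding as a Sampling Problem}\label{sec:weights}

Think of the row vectors $x\in\F^n$ as receive directions. Each interferer $u$ forces the receive directions into the kernel of $x\mapsto x\mathbf V_u$. If the interferers of a destination are sampled from a population of messages, then a subspace of receive directions tends to survive only if a typical member of the population has low rank on it. The following language records such average ranks.

A \emph{weight} on a vector space $X$ is a function $w$ on its subspaces, taking finitely many values, such that $w(0)=0$,
\[
w(U+U')+w(U\cap U')\le w(U)+w(U'),
\]
and $0\le w(U')-w(U)\le\dim U'-\dim U$ whenever $U\subseteq U'$. For a linear map $\pi$, the function $U\mapsto\dim\pi(U)$ is a weight. Finite averages of weights are weights. On a subquotient $P=X''/X'$ we have the induced weight $w^P(U/X')=w(U)-w(X')$. A subspace $U\subseteq X$ induces the subspace $U^P=((U\cap X'')+X')/X'$.

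The \emph{layers} of a chain $0=X_0\subset\dots\subset X_r=X$ are the spaces $X_b/X_{b-1}$. Submodularity gives
\[
w(U\cap X_b)-w(U\cap X_{b-1})\ge w((U\cap X_b)+X_{b-1})-w(X_{b-1}).
\]
Summing over the layers $P$, we obtain
\begin{equation}\label{eq:layers}
w(U)\ge\sum_Pw^P(U^P),\qquad \dim U=\sum_P\dim U^P,
\end{equation}
and the first relation is an equality for $U=X$.

A weight on $X\neq0$ is \emph{balanced with slope $\sigma$} if $w(U)\ge\sigma\dim U$ for all $U$, with equality for $U=X$. Every weight has a \emph{principal chain}, on whose layers $P_b$ it is balanced with slopes $0\le\sigma_1<\dots<\sigma_r\le1$. To find it, take $X_1$ of largest dimension among the nonzero minimizers of $w(U)/\dim U$, and continue in $X/X_1$. This is the familiar principal partition, or Harder--Narasimhan filtration \cite{Fuj,HN}. Let $L_w(\sigma)$ be the last $X_b$ with $\sigma_b\le\sigma$, or $0$ if there is none. Define
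\[
\Psi_w(\sigma)=\max_U\{\sigma\dim U-w(U)\},\qquad \tr\varphi(w)=\sum_b\varphi(\sigma_b)\dim P_b .
\]

\begin{lemma}\label{lem:basic}
Let $w$ be a weight on $X$.
\begin{enumerate}
\item[(a)] $\Psi_w(\sigma)=\sum_b(\sigma-\sigma_b)_+\dim P_b$. The maximum is attained at $L_w(\sigma)$, which contains every other maximizer.
\item[(b)] For every subspace $S$, $L_{w|_S}(\sigma)\subseteq L_w(\sigma)$.
\item[(c)] For every chain, with layers $P$, and every convex $\varphi$, $\tr\varphi(w)\le\sum_P\tr\varphi(w^P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:layers}), $\sigma\dim U-w(U)\le\sum_b(\sigma-\sigma_b)\dim U^{P_b}$, with equality for $U=L_w(\sigma)$. A maximizer must have $U^{P_b}=0$ whenever $\sigma_b>\sigma$. This gives (a).

For (b), let $g(U)=\sigma\dim U-w(U)$, $L=L_w(\sigma)$ and $L'=L_{w|_S}(\sigma)$. Supermodularity gives $g(L+L')-g(L)\ge g(L')-g(L\cap L')\ge0$. So $L+L'$ is a maximizer, and $L'\subseteq L$.

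By (\ref{eq:layers}), $\Psi_w\le\sum_P\Psi_{w^P}$. This is (c) for $\varphi(x)=(\sigma-x)_+$. For affine $\varphi$ there is equality. On a finite set, every convex function is an affine function plus a nonnegative combination of the functions $(\sigma-x)_+$, so (c) follows.
\end{proof}

Our populations will be labelled by matrices over a prime field $\F_p$, which need not be related to the field $\F$ of the code.

\begin{definition}[Ensemble]
An ensemble of order $k$ is a family of weights $w_Z$ on one $\F$-vector space $X$, indexed by $Z\in\F_p^{k\times m}$ for some $m\geq1$. Its mean is $\bw=\E\,w_Z$. For a subspace $Y$ of the row space $\F_p^k$, its conditional mean is the random weight
\[
\bw_Y=\E[\,w_Z\mid yZ,\ y\in Y\,].
\]
A random $Y$ is always chosen independently of $Z$.
\end{definition}

Fix $Y$ and the values $yZ$, $y\in Y$, and extend a basis of $Y$ to a basis of $\F_p^k$. The remaining rows of $Z$ in this basis are uniform. They index an ensemble of order $k-\dim Y$ with mean $\bw_Y$, and conditioning it further corresponds to choosing $Y'\supseteq Y$. Ensembles can also be restricted to any fixed subquotient of $X$.

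\section{Background and Results}

\subsection{Insufficiency of Linear Codes with $\Delta$ Interferers}

Lubetzky and Stav \cite{LS} were the first to separate linear from non-linear index coding. Their $K$-user instances have a gap of $K^{1-o(1)}$ against scalar binary linear codes, or $K^{1/2-o(1)}$ against scalar linear codes over all fields. They use Frankl--Wilson graphs \cite{FW}, for which the bounds lose factors $\exp(\Theta(\sqrt{\log K\log\log K}))$.

For vector linear codes, the network of Dougherty, Freiling and Zeger \cite{DFZ} was carried over to groupcast index coding by El Rouayheb, Sprintson and Georghiades \cite{ESG}. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained a groupcast gap of $K^{c}$, for a fixed $c>0$ and $K$ messages. Maleki, Cadambe and Jafar \cite{MCJ} transferred insufficiency to the unicast capacity region. Sharififar, Sadeghi and Aboutorab \cite{SSA} established it for the symmetric rate, with 36 users. Bukh and Cox \cite{BC} showed that the vector linear rates of an undirected graph in different characteristics can have an arbitrarily large ratio. They also proved the multiplicativity that lets the product argument of \cite{LS} apply to vector codes.

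To our knowledge, no earlier separation comes within polylogarithmic factors of the largest possible one, and none combines a constant capacity with a linear rate of $\Delta^{-1+\epsilon}$. Our main result does both. For $0<R<1/2$, put
\begin{equation}\label{eq:alpha}
\rho=\sqrt{\frac{R}{1-R}},\qquad \alpha=\frac{1-\rho}{1+\rho}.
\end{equation}

\begin{theorem}\label{thm:main}
For every rational $R\in(0,1/2)$ and every integer $\Delta\ge2$, there is a multiple unicast index coding instance of degree at most $\Delta$ with
\[
C\ge R\qquad\text{and}\qquad \Cl\le20\left(\frac{\ln\Delta}{\Delta}\right)^{\alpha}.
\]
\end{theorem}

The exponent $\alpha$ is positive for all $R<1/2$ and tends to $1$ as $R\to0$. Since the constant does not depend on $R$, we may also let $R$ vary with $\Delta$.

\begin{corollary}\label{cor:gap}
For $\Delta\ge3$, the supremum of $C/\Cl$ over multiple unicast instances of degree at most $\Delta$ satisfies
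\[
\frac{\Delta}{148\,\ln\Delta\,(\ln^2\Delta+2)}\ \le\ \sup\frac{C}{\Cl}\ \le\ \frac{\Delta+1}{2}.
\]
\end{corollary}

\begin{corollary}\label{cor:const}
For every $\epsilon\in(0,1)$ and all sufficiently large $\Delta$, there is a multiple unicast instance of degree at most $\Delta$ with $C\ge\epsilon^2/20$ and $\Cl\le\Delta^{-1+\epsilon}$.
\end{corollary}

As in \cite{DFZ,LS,BKL}, the final instance combines components that prefer different characteristics. The work lies in making each component almost useless to every characteristic but one. The component is built in levels, in the spirit of Zykov's graphs \cite{Zyk}: a new message is added for every admissible choice of interferers from the earlier levels.

\begin{construction}\label{con}
Fix a prime $p$ and positive integers $j<k$, $\Delta$ and $T$. Every message $v$ has a label $Z_v\in\F_p^{k\times j}$ and a level in $\{0,\dots,T\}$.
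\begin{itemize}
\item Level $0$ contains one message for each label. These messages have no interferers.
\item Level $i\ge1$ contains one new message $v$ for each tuple $(Z,Q,u_1,\dots,u_\Delta)$. Here $Z\in\F_p^{k\times j}$, the matrix $Q\in\F_p^{j\times k}$ has rank $j$, and $u_1,\dots,u_\Delta$ are messages of levels below $i$, not necessarily distinct, with
\begin{equation}\label{eq:align}
QZ_{u_l}=QZ-I_j,\qquad l=1,\dots,\Delta.
\end{equation}
We set $Z_v=Z$ and $\mathcal I_v=\{u_1,\dots,u_\Delta\}$.
\end{itemize}
\end{construction}

\begin{theorem}\label{thm:component}
Let $p$ be prime, let $R\in(0,1/2)$ be rational, and let $\Delta\ge55$. Put
\[
\sigma=\frac{\ln\Delta}{\Delta},\qquad a=(\sigma/4)^\alpha,\qquad T=\lfloor1/(4a)\rfloor,
\]
and assume $a\le1/4$. For all sufficiently large $k$ such that $j=\rho^2k$ is an integer, Construction \ref{con} has the following properties.
\begin{itemize}
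\item[]{\bf Property 1:} A linear scheme over $\F_p$ achieves rate $R$ for every message.
\item[]{\bf Property 2:} There is a probability distribution $\mu$ on the messages such that every linear scheme over a field of characteristic different from $p$ satisfies $\E_{v\sim\mu}\,t_v\le20an$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:component} and \ref{thm:main} are proved in Section \ref{sec:main}. The idea is that (\ref{eq:align}) is an alignment condition in characteristic $p$, while in other characteristics it hardly prevents the interferers from spanning the space occupied by the earlier levels. Each level is then pushed into new dimensions.

\subsection{Stability of Slopes under Conditioning}

The next theorem makes this idea precise. It bounds the part of the space on which the slopes become small when a fixed fraction of the label is revealed.

\begin{theorem}\label{thm:slopes}
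Fix a prime $p$, and numbers $0<\rho<1$, $0<\sigma<\lambda\le1$ and $\epsilon>0$. The following holds for all sufficiently large $k$ such that $j=\rho^2k$ is an integer. Consider any ensemble of order $k$ on a space $X$ over a field of characteristic different from $p$, whose mean has all slopes at least $\lambda$. For a random $j$-dimensional $Y\subseteq\F_p^k$,
\[
\E\,\Psi_{\bw_Y}(\sigma)\le\sigma\dim X\left[2\left(\frac4\lambda\right)^{1/\rho}\left(\frac\sigma4\right)^{1/\rho-1}+\epsilon\right].
\]
The threshold on $k$ does not depend on the field, on $\dim X$ or on the ensemble.
\end{theorem}

The proof is in Section \ref{sec:slopes}. Its outline follows the ``It ain't over till it's over'' theorem \cite{MOO}, in particular the argument of Eldan, Wigderson and Wu \cite{EWW}: a martingale with small jumps and controlled variance is unlikely to approach zero. The exponent (\ref{eq:alpha}) has the form familiar from reverse hypercontractivity \cite{MORSS}. For Boolean functions, small jumps come from an assumption of low influences. Here they are a consequence of the mismatch of characteristics.

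\section{Proof of Theorem \ref{thm:main}: Insufficiency with $\Delta$ Interferers}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:component} -- Property 1}

Take $n=j+k$. For $v=(Z,Q,u_1,\dots,u_\Delta)$, set
\[
\mathbf V_v=\begin{bmatrix}I_j\\ Z\end{bmatrix},\qquad \mathbf U_v=\begin{bmatrix}I_j-QZ&\ Q\end{bmatrix}.
\]
At level $0$ use the same formulas with $Q=0$. Then $\mathbf U_v\mathbf V_v=I_j$, and $\mathbf U_v\mathbf V_{u_l}=I_j-QZ+QZ_{u_l}=0$ by (\ref{eq:align}). The rate is $j/(j+k)=\rho^2/(1+\rho^2)=R$.

\subsection{Proof of Theorem \ref{thm:component} -- Property 2}

Put $\lambda=4a$. Then $\sigma<\lambda\le1/T\le1$. Since $1-\rho-\alpha=\rho\alpha$,
\[
(4/\lambda)^{1/\rho}(\sigma/4)^{1/\rho-1}=(\sigma/4)^{(1-\rho-\alpha)/\rho}=a.
\]
Take $k$ large enough for Theorem \ref{thm:slopes} with $\epsilon=a$, so that the bracket there equals $3a$. As $\ln\Delta\ge4$, we also have
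\begin{equation}\label{eq:tail}
(1-\sigma)^\Delta\le1/\Delta\le\sigma/4\le a.
\end{equation}

\medskip\noindent{\it Step 1: The distribution.}
Let $\mu_0$ be uniform on level $0$. For $i\geq1$, let $\nu_i=(\mu_0+\dots+\mu_{i-1})/i$, and define $\mu_i$ on level $i$ as follows. Choose $Z$ and $Q$ uniformly and independently. Then choose $u_1,\dots,u_\Delta$ independently from $\nu_i$ conditioned on (\ref{eq:align}). The label is uniform under every $\mu_i$ and $\nu_i$, so the conditioning is well defined. Let $\mu=(\mu_1+\dots+\mu_T)/T$.

Now fix a linear scheme over a field $\F$ of characteristic different from $p$. On the row space $X=\F^n$, define $\pi_v(x)=x\mathbf V_v$ and $\omega_v(U)=\dim\pi_v(U)$. For $1\le i\le T+1$, put
\[
\Omega_i=\sum_{l<i}\E_{v\sim\mu_l}\,\omega_v,\qquad g_i(U)=\dim U-\Omega_i(U),\qquad L_i=L_{\Omega_i/i}(1/i).
\]
By Lemma \ref{lem:basic}(a), $L_i$ is the largest maximizer of $g_i$. Also $0\le g_i(L_i)\le n$.

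\medskip\noindent{\it Step 2: Each level has large rank on $L_i$.} We claim that for $1\le i\le T$,
\begin{equation}\label{eq:level}
\E_{v\sim\mu_i}\,\omega_v(L_i)\ge\E_{v\sim\mu_i}\,t_v-4an.
\end{equation}
This is clear if $L_i=X$. Otherwise let $P=X/L_i$. The weight $\omega_u^P$ is the rank function of the induced map $\overline\pi_u:P\to\F^{t_u}/\pi_u(L_i)$. Consider the ensemble
\[
w_Z=\E_{u\sim\nu_i}[\,\omega_u^P\mid Z_u=Z\,].
\]
Its mean is $(\Omega_i/i)^P$, whose slopes exceed $1/i\ge\lambda$.

Draw $v=(Z,Q,u_1,\dots,u_\Delta)$ from $\mu_i$. The matrix $QZ-I_j$ is uniform and independent of $Q$. Hence $w:=\E[\omega_{u_1}^P\mid Z,Q]$ has the law of $\bw_Y$ in Theorem \ref{thm:slopes}, and $\E\,\Psi_w(\sigma)\le3a\sigma n$.

Let $K_0=P$ and $K_l=K_{l-1}\cap\ker\overline\pi_{u_l}$. Given $Z,Q,u_1,\dots,u_{l-1}$, the expected dimension of $K_l$ is
\[
\dim K_{l-1}-w(K_{l-1})\le(1-\sigma)\dim K_{l-1}+\Psi_w(\sigma).
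\]
Iterating and using (\ref{eq:tail}), we get
\[
\E\dim K_\Delta\le(1-\sigma)^\Delta n+\E\,\Psi_w(\sigma)/\sigma\le4an.
\]
Let $D_v$ be the row space of $\mathbf U_v$. By (\ref{eq:linear}), every $\pi_{u_l}$ vanishes on $D_v$, so the image of $D_v$ in $P$ lies in $K_\Delta$. Therefore
\[
t_v=\omega_v(D_v)\le\omega_v(D_v+L_i)\le\omega_v(L_i)+\dim K_\Delta.
\]
Taking expectations proves (\ref{eq:level}).

\medskip\noindent{\it Step 3: Summing over the levels.} The function $g_i$ is supermodular and $g_i-g_{i+1}$ is monotone. Thus
\[
g_i(L_i+L_{i+1})-g_i(L_i)\ge g_i(L_{i+1})-g_i(L_i\cap L_{i+1})\ge g_{i+1}(L_{i+1})-g_{i+1}(L_i\cap L_{i+1})\ge0,
\]
which shows that $L_{i+1}\subseteq L_i$. Using (\ref{eq:level}),
\begin{align*}
g_i(L_i)-g_{i+1}(L_{i+1})&\ge g_i(L_{i+1})-g_{i+1}(L_{i+1})=\E_{v\sim\mu_i}\,\omega_v(L_{i+1})\\
&\ge\E_{v\sim\mu_i}\,t_v-4an-(\dim L_i-\dim L_{i+1}).
\end{align*}
Summing over $1\le i\le T$ gives $T\,\E_\mu t_v\le2n+4anT$. Since $T\ge1/(8a)$, we conclude that $\E_\mu t_v\le20an$. \qed

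\subsection{Proof of Theorem \ref{thm:main}}

If $\Delta\le54$, then $20\ln\Delta/\Delta>1$. If $a>1/4$, then $20\sigma^\alpha>1$. In these cases the claimed bound exceeds $1$ and a single message suffices. Otherwise, since $a<\sigma^\alpha$, we may choose $q\ge2$ with $1/q+20a\le20\sigma^\alpha$. Take the instance of Theorem \ref{thm:component} for each of $q$ distinct primes. Form their union, giving each destination all messages of the other components as antidotes. The degree is still at most $\Delta$.

\medskip\noindent{\it Achievability.} Let $B$ be a large integer. In the component for $p$, repeat the scheme of Property 1, of block length $n_p$, exactly $\lfloor\log_pB/n_p\rfloor$ times. There are at most $B$ possible codewords, so we may identify them with distinct residues modulo $B$. Broadcast the sum of the $q$ residues modulo $B$. A destination computes the other $q-1$ residues from its antidotes, subtracts them, and decodes. Every rate tends to $R$ as $B\to\infty$, so $C\ge R$.

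\medskip\noindent{\it Outer bound.} A linear scheme for the union restricts to a linear scheme for each component. For a single field, choose a component whose prime differs from the characteristic. By Property 2, some message there has rate at most $20a$.

For time sharing, there is a prime $p$ among the $q$ chosen ones such that fields of characteristic $p$ account for at most a $1/q$ fraction of $\sum_en_e\log q_e$. Average the message rates in that component with its distribution $\mu$. The schemes of characteristic $p$ contribute at most $1/q$, because $t_{v,e}\le n_e$. The others contribute at most $20a$. Hence $\Cl\le1/q+20a\le20\sigma^\alpha$. \qed

\subsection{Proof of Corollaries \ref{cor:gap} and \ref{cor:const}}

Take $R=1/(\kappa+1)$ with an integer $\kappa\ge2$, so that $\rho=\kappa^{-1/2}$. Since $\alpha\ge1-2\rho$, Theorem \ref{thm:main} gives, for $\Delta\ge3$,
\[
\Cl\le20\,\Delta^{2/\sqrt\kappa}\,\frac{\ln\Delta}{\Delta}.
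\]
The choice $\kappa=\lceil\ln^2\Delta\rceil$ gives the lower bound in Corollary \ref{cor:gap}, as $20e^2<148$. The choice $\kappa=\lceil9/\epsilon^2\rceil$ gives Corollary \ref{cor:const}.

For the upper bound in Corollary \ref{cor:gap}, assign to the messages vectors in $\F^{\Delta+1}$, any $\Delta+1$ of which are independent, over a large finite field. This gives $\Cl\ge1/(\Delta+1)$. If some $u\in\mathcal I_v$, then $W_v$ and afterwards $W_u$ can be decoded from the broadcast and the remaining messages, so $C\le1/2$. If there are no interferers, then $C=\Cl=1$. \qed

\section{Proof of Theorem \ref{thm:slopes}: Stability of Slopes}\label{sec:slopes}

We first bound the average movement of the slopes under conditioning, over any field. We then exclude large downward jumps, which is the only place where the characteristic matters. A martingale argument combines the two estimates.

\subsection{An Entropy Bound}

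The following lemma plays the role of the entropy bound for random access codes \cite{Nay}. Its exponential moment step imitates Ahlswede and Winter \cite{AW}, with chains of subspaces in place of Hermitian matrices. We use the convention $0\ln0=0$.

\begin{lemma}\label{lem:entropy}
Suppose the mean of an ensemble of order $k$ on $X$ is balanced with slope $\sigma>0$. Let $Y$ be a random $s$-dimensional subspace, $1\le s\le k$. Choose a layer of the principal chain of $\bw_Y$ with probability proportional to its dimension, and let $M$ be its slope. Then
\[
\E M=\sigma,\qquad \E\left[M\ln\frac M\sigma\right]\le\frac{\sigma\ln(4/\sigma)}{\lfloor k/s\rfloor}.
\]
\end{lemma}

\begin{proof}
The first identity says that $\E\,\bw_Y(X)=\bw(X)$. For the second, put $d=\dim X$ and $N=\lfloor k/s\rfloor$.

\medskip\noindent{\it Step 1: Filtrations.} A \emph{filtration} $G$ is a chain $0=X_0\subseteq\dots\subseteq X_r=X$ with real values $g_1\le\dots\le g_r$. We write $e^G$ for the same chain with values $e^{g_b}$. It induces a filtration $G^P$ on each subquotient, with the subspaces $X_b^P$ and the same values. Define $\tr G=\sum_bg_b\dim(X_b/X_{b-1})$ and
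\begin{equation}\label{eq:pair}
\langle G,w\rangle=\sum_bg_b\big(w(X_b)-w(X_{b-1})\big)=g_rw(X)-\sum_{b<r}(g_{b+1}-g_b)\,w(X_b).
\end{equation}
The last expression has two consequences. If $w$ is balanced with slope $\tau$, then
\begin{equation}\label{eq:bal}
\langle G,w\rangle\le\tau\tr G.
\end{equation}
For any other chain, with layers $P$, inequality (\ref{eq:layers}) gives
\begin{equation}\label{eq:split}
\langle G,w\rangle\le\sum_P\langle G^P,w^P\rangle.
\end{equation}

Any two chains have a common adapted basis. In such a basis, two filtrations $H$ and $G$ assign values to the basis vectors. Adding these values and sorting the basis defines a filtration $H*G$. We fix one choice of basis for each pair. Apply (\ref{eq:split}) to $H$ and to $G$, using the full flag of the sorted basis, and add the results. This gives
\begin{equation}\label{eq:super}
\langle H,w\rangle+\langle G,w\rangle\le\langle H*G,w\rangle.
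\end{equation}
If $H$ has chain $(H_b)$ and values $(h_b)$, the same basis shows that
\begin{equation}\label{eq:exp}
\tr e^{H*G}=\sum_be^{h_b}\left(\tr e^{G^{H_b}}-\tr e^{G^{H_{b-1}}}\right).
\end{equation}

\medskip\noindent{\it Step 2: The test filtrations.} Let $\xi=(Q,QZ)$, where $Q$ is a random $s\times k$ matrix of rank $s$ with row space $Y$. Fix $\eta>0$. Let $G_\xi$ be the principal chain of $\bw_Y$, with value $\ln((\sigma_b+\eta)/(\sigma+\eta))$ on the layer of slope $\sigma_b$. Then
\begin{equation}\label{eq:test}
\E\tr e^{G_\xi}=d,\qquad \E\langle G_\xi,w_Z\rangle=d\;\E\left[M\ln\frac{M+\eta}{\sigma+\eta}\right].
\end{equation}
Define $f(U)=\E\tr e^{G_\xi^U}$ for $U\subseteq X$. For any filtration $G$,
\[
\tr e^{G^U}=e^{g_1}\dim U+\sum_{b<r}(e^{g_{b+1}}-e^{g_b})\dim(U|X_b).
\]
Thus $f$ is a positive multiple of a weight, so it has a principal chain, and (\ref{eq:bal}) applies to it. The identity $\dim(X_b\cap U)-\dim(X_b\cap X')=\dim(X_b^{U/X'})$, valid for $X'\subseteq U$, shows that $f^P$ is obtained from the filtrations $G_\xi^P$ in the same way as $f$ is obtained from $G_\xi$.

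\medskip\noindent{\it Step 3: Balancing both functions.} We claim that there is a fixed chain on each of whose layers $P$ both $\bw^P$ and $f^P$ are balanced, with slopes $\sigma_P$ and $\tau_P>0$, such that
\begin{equation}\label{eq:corr}
\sum_P\sigma_P\tau_P\dim P\le\sigma d=\sum_P\sigma_P\dim P.
\end{equation}
Start with the single layer $X$, on which $\bw$ is balanced. Track the sum $\sum_P\bw^P(P)f^P(P)/\dim P$, whose initial value is $\sigma d$. If only one of the two functions is balanced on some layer, refine that layer by the principal chain of the other. At least one function is again balanced on each new layer. The sum does not increase, by (\ref{eq:bal}) applied to the balanced function and to the new chain with its slopes as values. Each refinement adds a layer, so the process stops. This proves the claim.

\medskip\noindent{\it Step 4: One layer.} Fix such a layer $P$. Split a random $Ns\times k$ matrix of rank $Ns$ into blocks $Q_1,\dots,Q_N$ of $s$ rows. Put $\xi_i=(Q_i,Q_iZ)$ and
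\[
H=(\cdots(G_{\xi_1}^P*G_{\xi_2}^P)*\cdots)*G_{\xi_N}^P.
\]
Suppose first that the $\xi_i$ were independent copies of $\xi$. For a fixed filtration $H'$, relations (\ref{eq:exp}) and (\ref{eq:bal}) give
\[
\E\tr e^{H'*G_\xi^P}=\langle e^{H'},f^P\rangle\le\tau_P\tr e^{H'}.
\]
Induction would then give $\E\tr e^H\le\tau_P^N\dim P$. The actual law of $(\xi_1,\dots,\xi_N)$ is this independent law conditioned on the stacked matrix having full row rank. That event has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence
\[
\E\tr e^H\le4\tau_P^N\dim P.
\]

Write $\langle H,w_Z^P\rangle=\sum_bh_bm_b$, where the $m_b$ are the increments of $w_Z^P$ along $H$. Each $m_b$ lies between $0$ and the dimension of its layer, and $\E\sum_bm_b=\sigma_P\dim P$. If $\sigma_P>0$, then (\ref{eq:super}) and Jensen's inequality give
\[
N\,\E\langle G_\xi^P,w_Z^P\rangle\le\E\sum_bh_bm_b\le\sigma_P\dim P\,\ln\frac{\E\sum_bm_be^{h_b}}{\sigma_P\dim P}\le\sigma_P\dim P\,\ln\frac{4\tau_P^N}{\sigma_P}.
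\]
If $\sigma_P=0$, then every $w_Z^P$ vanishes and the layer contributes nothing.

\medskip\noindent{\it Step 5: Summing over the layers.} By (\ref{eq:split}) and $\ln\tau_P\le\tau_P-1$,
\[
\E\langle G_\xi,w_Z\rangle\le\frac1N\sum_P\sigma_P\ln\frac4{\sigma_P}\dim P+\sum_P\sigma_P(\tau_P-1)\dim P.
\]
The last sum is at most $0$ by (\ref{eq:corr}). The first sum is at most $d\sigma\ln(4/\sigma)$ by concavity. Use (\ref{eq:test}) and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Consider an ensemble of order $k$ on $X$, a random $s$-dimensional $Y$ with $0\le s\le k$, and $\eta>0$. Put $\delta=6s/(\eta^2k)$.
\begin{enumerate}
\item[(a)] If all slopes of $\bw$ are at least $\tau$, then $\E\dim L_{\bw_Y}(\tau-\eta)\le\delta\dim X$.
\item[(b)] If all slopes of $\bw$ are at most $\tau$, then $\E\dim\big(X/L_{\bw_Y}(\tau+\eta)\big)\le\delta\dim X$.
\end{enumerate}
\end{lemma}
\begin{proof}
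The case $s=0$ is trivial. Suppose first that $\bw$ is balanced with slope $\sigma>0$. For $x\in[0,1]$ we have $x\ln(x/\sigma)-x+\sigma\ge(x-\sigma)^2/2$. Also $\sigma\ln(4/\sigma)\le\ln4$ and $\lfloor k/s\rfloor\ge k/(2s)$. So Lemma \ref{lem:entropy} gives $\E(M-\sigma)^2\le6s/k$. This also holds for $\sigma=0$, when $M=0$.

In general, apply Lemma \ref{lem:basic}(c) to $\bw_Y$, using the principal chain of $\bw$. Take $\varphi(x)=(\tau-x)_+^2$ for (a), and $\varphi(x)=(x-\tau)_+^2$ for (b). In each case $\varphi(x)\le(x-\sigma_b)^2$ for every slope $\sigma_b$ of $\bw$. Thus $\E\tr\varphi(\bw_Y)\le(6s/k)\dim X$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Exclusion of Downward Jumps}

For a line, Lemma \ref{lem:bulk} says that an $O(1/k)$ fraction of the slopes drop by a fixed amount. We need $o(1/k)$.

\begin{lemma}\label{lem:jump}
Fix a prime $p$ and $\gamma,\epsilon>0$. For all sufficiently large $k$, the following holds for every ensemble of order $k$ on a space $X$ over a field of characteristic different from $p$. If the mean is balanced with slope $\sigma$ and $y\subseteq\F_p^k$ is a random line, then
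\[
\E\dim L_{\bw_y}(\sigma-\gamma)\le\frac\epsilon k\dim X.
\]
\end{lemma}

The proof uses one configuration of fixed size. It is of Frankl--Wilson type \cite{FW}, and we apply it through a version of Haemers' product argument \cite{Hae}, as in \cite{LS,BC}, that tolerates errors.

\begin{lemma}\label{lem:config}
For every prime $p$ and $\zeta>0$, there are positive integers $s,r,N$ with $rs\le\zeta N$, lines $y_1,\dots,y_N$ and hyperplanes $Y_1,\dots,Y_N$ in $\F_p^s$ with $y_i\not\subseteq Y_i$, such that the following holds. Any subspaces $U_i,S_i$ of a vector space over a field of characteristic different from $p$ satisfy
\begin{equation}\label{eq:config}
\sum_i\dim(U_i|S_i)\le r\dim\sum_iU_i+\sum_{(i,l):\,y_l\subseteq Y_i}\dim(U_l|S_i).
\end{equation}
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_N$ be the $(p+1)$-element subsets of a $g$-element set, and put $J_{il}=|A_i\cap A_l|-1$. Over every field, $J$ has rank at most $r=g+1$. Its diagonal entries equal $p$.

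Over $\F_p$, the matrix with entries $1-J_{il}^{p-1}$ has rank at most $s=1+(g+1)^{p-1}$. Write its entries as inner products $b_i\cdot c_l$ in $\F_p^s$. Let $y_l$ be the span of $c_l$, and let $Y_i=b_i^\perp$. The diagonal entries are $1$, so $y_i\not\subseteq Y_i$. If $i\ne l$ and $J_{il}\ne0$, then $J_{il}\in\{-1,1,\dots,p-1\}$, so $y_l\subseteq Y_i$. Since $rs=O(g^p)$ and $N=\binom g{p+1}$, we have $rs\le\zeta N$ for large $g$.

Let $X$ be the ambient space of the $U_i,S_i$, and consider the map
\[
\bigoplus_lU_l\to\bigoplus_iX/S_i,\qquad (x_l)_l\mapsto\Big(\sum_lJ_{il}x_l+S_i\Big)_i.
\]
It factors through the tensor product of $J$ with the identity on $\sum_lU_l$, so its rank is at most $r\dim\sum_lU_l$. As $p$ is invertible in the field, its block diagonal part has rank $\sum_i\dim(U_i|S_i)$. An off-diagonal block is zero unless $y_l\subseteq Y_i$, and has rank at most $\dim(U_l|S_i)$. Subadditivity of rank gives (\ref{eq:config}).
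\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
Put $\eta=\gamma/2$ and $d=\dim X$. We may assume $\sigma\ge2\eta$, since otherwise the subspace in question is zero. Take the configuration of Lemma \ref{lem:config} with $\zeta=\epsilon\eta^3/12$. Let $k>s$, and put $\delta=6s/(\eta^2k)$. For lines $y$ and subspaces $Y$ of $\F_p^k$, define
\[
U_y=L_{\bw_y}(\sigma-2\eta),\qquad S_Y=L_{\bw_Y}(\sigma-\eta),
\]
all evaluated at the same random $Z$. Let $\beta=\E\dim U_y/d$ for a random line $y$. We need three estimates, in which $Y$ is random of any given dimension at most $s$.

First, Lemma \ref{lem:bulk}(a) gives
\begin{equation}\label{eq:small}
\E\dim S_Y\le\delta d,\qquad \beta\le\delta.
\end{equation}

Second, let $(y,Y)$ be a random pair with $y\subseteq Y$. Condition on $y$ and on the values of $Z$ on $y$, and restrict the resulting ensemble of order $k-1$ to $U_y$. Its mean has all slopes at most $\sigma-2\eta$. Since $(s-1)/(k-1)\le s/k$, Lemma \ref{lem:bulk}(b) shows that $L_{\bw_Y|_{U_y}}(\sigma-\eta)$ has expected codimension at most $\delta\dim U_y$ in $U_y$. This subspace lies in $S_Y$ by Lemma \ref{lem:basic}(b). Thus
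\begin{equation}\label{eq:inc}
\E\dim(U_y|S_Y)\le\delta^2d\qquad(y\subseteq Y).
\end{equation}

Third, let $(y,Y)$ be a random pair with $y\not\subseteq Y$. For any fixed subspace $S$, all slopes of $\bw|_S$ are at least $\sigma$. For an unconstrained random line $y'$, Lemma \ref{lem:bulk}(a) therefore gives
\[
\E\,\Psi_{\bw_{y'}|_S}(\sigma-\eta)\le\E\dim L_{\bw_{y'}|_S}(\sigma-\eta)\le\delta\dim S.
\]
Condition on $Y$ and on the values of $Z$ on $Y$. This fixes $S_Y$. The line $y$ and the values of $Z$ on it then have the law of $y'$ and its values, conditioned on $y'\not\subseteq Y$. This event has probability at least $1/2$. By (\ref{eq:small}),
\[
\E\,\Psi_{\bw_y|_{S_Y}}(\sigma-\eta)\le2\delta^2d.
\]
On the other hand, testing the subspace $U_y\cap S_Y$ and using $\bw_y(U_y)\le(\sigma-2\eta)\dim U_y$, we get
\[
\Psi_{\bw_y|_{S_Y}}(\sigma-\eta)\ge(\sigma-\eta)\dim(U_y\cap S_Y)-\bw_y(U_y)\ge\eta\dim U_y-\dim(U_y|S_Y).
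\]
Consequently,
\begin{equation}\label{eq:noninc}
\E\dim(U_y|S_Y)\ge(\eta\beta-2\delta^2)d\qquad(y\not\subseteq Y).
\end{equation}

Now embed the configuration in $\F_p^k$ by a random injective linear map, with image $Y_*$. Each pair $(y_l,Y_i)$ becomes a uniformly random pair of its incidence type, and so does each pair $(y_i,Y_*)$. By (\ref{eq:small}) and (\ref{eq:inc}),
\[
\E\dim\sum_iU_{y_i}\le\E\dim S_{Y_*}+\sum_i\E\dim(U_{y_i}|S_{Y_*})\le(\delta+N\delta^2)d.
\]
Apply (\ref{eq:config}) to the subspaces $U_{y_i},S_{Y_i}$ and take expectations. With (\ref{eq:inc}) and (\ref{eq:noninc}), this gives
\[
N(\eta\beta-2\delta^2)\le r(\delta+N\delta^2)+N^2\delta^2.
\]
Substituting the value of $\delta$,
\[
k\beta\le\frac{6rs}{\eta^3N}+\frac{36s^2(r+N+2)}{\eta^5k}.
\]
The first term is at most $\epsilon/2$. So is the second once $k$ is large in terms of $p,\gamma,\epsilon$.
\end{proof}

\subsection{The Martingale of Slopes}

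We now prove Theorem \ref{thm:slopes}. We may assume $X\ne0$. Choose a random flag $0=Y_0\subset Y_1\subset\dots\subset Y_j=Y$ with $\dim Y_i=i$. Let $P_0$ be a layer of the principal chain of $\bw$. Given $P_i$, let $P_{i+1}$ be a layer of the principal chain of $\bw_{Y_{i+1}}^{P_i}$. Each layer is chosen with probability proportional to its dimension, using fresh randomness. Let $M_i$ be the slope of the balanced weight $\bw_{Y_i}^{P_i}$, so that $M_0\ge\lambda$.

For a fixed flag and a fixed $Z$, the possible values of $P_j$ are the layers of a chain in $X$, and each has probability $\dim P_j/\dim X$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:dominate}
\E\,\Psi_{\bw_Y}(\sigma)\le\dim X\cdot\E(\sigma-M_j)_+\le\sigma\dim X\cdot\Pr[M_j\le\sigma].
\end{equation}

Let $\E_i$ denote expectation given $Y_0,\dots,Y_i$, the values of $Z$ on $Y_i$, and $P_0,\dots,P_i$. Under this conditioning we have an ensemble of order $k-i$ on $P_i$, with balanced mean of slope $M_i$, and $Y_{i+1}/Y_i$ is a random line. When $M_i>0$, Lemma \ref{lem:entropy} gives
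\begin{equation}\label{eq:mart}
\E_iM_{i+1}=M_i,\qquad \E_i\left[M_{i+1}\ln\frac{M_{i+1}}{M_i}\right]\le\frac{M_i\ln(4/M_i)}{k-i}.
\end{equation}

Define the decreasing exponents
\[
\theta_i=\frac{k-i}{i+\rho k},\qquad\text{so that}\qquad\theta_0=\frac1\rho,\quad\theta_j=\frac1\rho-1.
\]
Since $\theta_i+1=k(1+\rho)/(i+\rho k)$, they satisfy
\begin{equation}\label{eq:theta}
\theta_i-\theta_{i+1}\ge\frac{k(1+\rho)}{(i+1+\rho k)^2}\ge\frac{\theta_{i+1}(\theta_{i+1}+1)}{k-i}.
\end{equation}
For $\gamma\in(0,\sigma)$, put
\[
c=(1-\gamma/\sigma)^{-\theta_0-1},\qquad \kappa=(4/\sigma)^{(c-1)\theta_0(\theta_0+1)/(k-j)}.
\]
The ratio $j/(k-j)=\rho^2/(1-\rho^2)$ does not depend on $k$. We can therefore fix $\gamma$, depending only on $\rho$ and $\sigma$, so small that $\kappa^j\le2$.

Call the step from $i$ to $i+1$ \emph{bad} if $M_{i+1}\le M_i-\gamma$, and \emph{good} otherwise. Apply Lemma \ref{lem:jump} with $\epsilon(1-\rho^2)/\rho^2$ in place of $\epsilon$. For large $k$, each of the $j$ steps is bad with probability at most $\epsilon/j$. Hence
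\begin{equation}\label{eq:bad}
\Pr[\text{some step is bad}]\le\epsilon.
\end{equation}

Consider a step at which $M=M_i>\sigma$. Write $\theta=\theta_{i+1}$, $\varphi(x)=(4/x)^\theta$ and $A=c\,\theta(\theta+1)\varphi(M)/M$. For $x>M-\gamma$ we have $x>(1-\gamma/\sigma)M$, and so $\varphi''(x)\le A/x$. Comparing second derivatives gives, for these $x$,
\[
\varphi(x)\le\varphi(M)+\varphi'(M)(x-M)+A\left(x\ln\frac xM-x+M\right).
\]
All three terms on the right are nonnegative for $0\le x\le M$. The right side at $x=M_{i+1}$ is therefore nonnegative on a bad step. From (\ref{eq:mart}) and (\ref{eq:theta}) we obtain
\begin{align*}
\E_i\big[\varphi(M_{i+1});\ \text{the step is good}\big]&\le\varphi(M)\left(1+\frac{c\,\theta(\theta+1)\ln(4/M)}{k-i}\right)\\
&\le(4/M)^{\theta+c\theta(\theta+1)/(k-i)}\ \le\ \kappa\,(4/M)^{\theta_i}.
\end{align*}

Let $i^*$ be the first index with $M_i\le\sigma$, or $j$ if there is none. For $i\le i^*$, let $\Xi_i=\kappa^{-i}(4/M_i)^{\theta_i}$ if the first $i$ steps are good, and $\Xi_i=0$ otherwise. We have shown that this process, stopped at $i^*$, is a supermartingale. Thus $\E\,\Xi_{i^*}\le(4/\lambda)^{\theta_0}$. If all steps are good and $M_j\le\sigma$, then $\Xi_{i^*}\ge\frac12(4/\sigma)^{\theta_j}$. Markov's inequality and (\ref{eq:bad}) give
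\[
\Pr[M_j\le\sigma]\le2(4/\lambda)^{1/\rho}(\sigma/4)^{1/\rho-1}+\epsilon.
\]
Together with (\ref{eq:dominate}), this proves Theorem \ref{thm:slopes}. \qed

\section{Conclusion}

With $\Delta$ interferers per destination, the worst-case cost of restricting unicast index coding to linear schemes is $\Delta$, up to a factor $O(\log^3\Delta)$. Longer blocks, larger fields and time sharing between fields do not reduce it. Two questions remain.

The first is whether the exponent $\alpha$ in Theorem \ref{thm:main} can be replaced by $1$ for every $R<1/2$, with a constant that may depend on $R$. For $R>1/3$ this would be the best possible bound for instances arranged in levels. The undirected interference graph of such an instance is $\Delta$-degenerate. It is also triangle-free, since the three messages of a triangle could be decoded successively. Martinsson \cite{Mar} proved that these graphs have fractional chromatic number $O(\Delta/\log\Delta)$, and a fractional colouring yields a linear scheme of rate $\Omega(\log\Delta/\Delta)$.

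The second is whether a gap within polylogarithmic factors of $\Delta$ persists when each message also interferes at no more than $\Delta$ destinations, or when the number of users is polynomial in $\Delta$. Construction \ref{con} has neither property, because it includes every admissible set of interferers.

\end{document}
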